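# Nested solutions of the reverse maximum flow problem: sharp bounds beyond the Chebyshev distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the reverse maximum flow problem, arc capacities are increased by real amounts, as little as possible, until a target flow value can be sent. For the weighted Chebyshev distance, Tayyebi, Mohammadi and Kazemi gave optimal solutions that are nested: a larger target never requires an increase to be undone. We determine how far this property extends to other distances. Under the weighted Euclidean distance, every instance has nested solutions within a factor $\sqrt2$ of the optimum for all targets, and no smaller factor works for every instance. Under the Manhattan distance the best factor is $e$, and under $l_q$ it is $1+\Theta(1/q)$ as $q\to\infty$. The Euclidean upper bound rests on a maximal inequality of Hardy type. The lower bounds come from an acyclic network that simulates any finite sequence of covering constraints to any accuracy.

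**Mathematics Subject Classification.** 90C35, 90B10, 05C21, 26D15.

*Keywords and phrases:* Maximum flow problem, reverse problem, nested solutions, Euclidean distance, Hardy inequality.

## 1. Introduction

Let $G(V,A,\mathbf u)$ be a network with source $s$ and sink $t$. The reverse maximum flow problem asks for a modification $\mathbf y$, with $\mathbf 0\le\mathbf y\le\mathbf p$, such that the capacities $\mathbf u+\mathbf y$ admit a flow of a prescribed value $v$. The size $d(\mathbf y)$ of the modification is to be minimized. Given weights $w_\alpha>0$ on the arcs $\alpha\in A$, the usual choices of $d$ are:

- the $l_q$ distance $(\sum_\alpha w_\alpha y_\alpha^q)^{1/q}$, $1\le q<\infty$, which includes the Manhattan ($l_1$) and Euclidean ($l_2$) distances;
- the Chebyshev distance ($l_\infty$), $\max_\alpha w_\alpha y_\alpha$;
- the sum-type and bottleneck-type Hamming distances ($H_1$ and $H_\infty$), which are the total and the largest weight of the arcs with $y_\alpha>0$, and are zero if there are none.

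Tayyebi, Mohammadi and Kazemi [9] solved the Chebyshev case in strongly polynomial time. Their algorithm rests on a structural fact [9, Theorem 4.2 and Corollary 4.5]: the increasing family

$$y^z_\alpha=\min\{z/w_\alpha,\;p_\alpha\},\qquad z\ge0, \tag{1.1}$$

contains an optimal solution for every attainable target. So only one parameter has to be searched. It also follows that a network whose demand keeps growing can be kept optimal without ever removing capacity. They proposed other distances as a topic for further study. We ask how close to optimal a single increasing family can be under those distances.

Qualitative results are known. Minimum cost flows can be built greedily in series-parallel networks [1], but in general networks the flow on an arc may fall when demand rises (see [3]). Kalinowski, Matsypura and Savelsbergh [7] and Disser, Klimm, Lutz and Weckbecker [4] obtained quantitative results for adding whole arcs one at a time. They measure the flow achieved, rather than the cost of meeting a target.

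The closest earlier work is on online bidding. Its optimal deterministic and randomized ratios are $4$ and $e$; see Chrobak, Kenyon, Noga and Young [2], and Lin, Nagarajan, Rajaraman and Williamson [8] for a general framework. Bidding settles our question for $H_1$. It gives the upper bound $e$ for $l_1$ and, when applied to squared costs, the upper bound $\sqrt e$ for $l_2$. Its lower bounds do not transfer directly to these two distances, because on parallel arcs their optimal solutions can be chosen nested.

### 1.1. Our contribution

A *plan* assigns a feasible real modification $\mathbf y(v)$ to each attainable target $v$, with every component nondecreasing in $v$. It has *ratio at most* $\rho$ if $d(\mathbf y(v))$ is at most $\rho$ times the optimal value for every $v$. Let $\rho(d)$ be the infimum of the numbers $\rho$ such that every instance has such a plan.

**Theorem 1.1.** *The values of $\rho(d)$ are as follows, and every instance has a plan of ratio at most the value shown.*

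| $d$ | $l_\infty$ | $H_\infty$ | $l_2$ | $l_1$ | $H_1$ |
|---|---|---|---|---|---|
| $\rho(d)$ | $1$ | $1$ | $\sqrt2$ | $e$ | $4$ |

*Moreover, $1<\rho(l_q)\le e^{1/q}$ for $1\le q<\infty$. We have $\rho(l_q)\le2^{1/q}$ for $q\ge2$, and $\rho(l_q)\ge1.07^{1/q}$ for all sufficiently large finite $q$. The lower bounds for finite $q$ hold with integer data and unit weights, both on acyclic and on undirected networks.*

The main result is $\rho(l_2)=\sqrt2$. To our knowledge both of its bounds are new. So is the simulation of covering constraints in Theorem 5.1, which gives all our lower bounds for finite $q$, including the one for $l_1$. The entry for $l_\infty$ is from [9], the entry for $H_\infty$ is elementary, and the entry for $H_1$ follows from [2].

Section 2 collects two tools, and Section 3 restates the problem for convex sets. Section 4 proves the upper bounds and Section 5 constructs the worst-case instances. Section 6 concludes.

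## 2. Preliminaries

Inequalities, minima, maxima and powers of vectors are taken componentwise. We write $\|\cdot\|_q$ for the unweighted norm and $x^+=\max\{x,0\}$. Parallel arcs are allowed. They can be eliminated by putting in series with each arc a new arc of large capacity and bound $p_\alpha=0$.

Let $F(\mathbf y)$ be the maximum flow value in $G(V,A,\mathbf u+\mathbf y)$. The max-flow min-cut theorem [5] states that

$$F(\mathbf y)=\min_{S:\ s\in S,\ t\notin S}\ \sum_{\alpha\text{ leaves }S}(u_\alpha+y_\alpha). \tag{2.1}$$

Thus $F$ is continuous, concave and nondecreasing.

The second tool is a Hardy inequality with a supremum. Frank, Laptev and Weidl [6] proved an inequality of this type for the uniform average $x^{-1}\int_0^xa$, for which the sharp constant in the squared $L^2$ form is $4$. We need a different average and use a different argument.

**Lemma 2.1.** *Let $a:(0,\infty)\to[0,\infty)$ be a step function with finitely many steps and bounded support. Put*

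$$B(x)=\frac2{x^2}\int_0^x\xi\,a(\xi)\,d\xi,\qquad Y(x)=\sup_{\xi\ge x}B(\xi).$$

*Then $\int_0^\infty Y^2\le2\int_0^\infty a^2$.*

*Proof.* The function $B$ is nonnegative, continuous and piecewise smooth. It is constant near $0$ and is a multiple of $x^{-2}$ for large $x$. Away from the jumps of $a$ we have $xB'=2(a-B)$. Hence

$$B(x)^2=\int_x^\infty4B(B-a)\,\frac{d\xi}{\xi},\qquad\text{and so}\qquad Y(x)^2\le\int_x^\infty4B(B-a)^+\,\frac{d\xi}{\xi}.$$

Integrate both relations over $x>0$. Since $B(B-a)$ is absolutely integrable, Fubini's theorem gives

$$\int_0^\infty(3B^2-4aB)=0,\qquad\int_0^\infty Y^2\le\int_0^\infty4B(B-a)^+. \tag{2.2}$$

At every point,

$$2a^2+\tfrac32(3B^2-4aB)-4B(B-a)^+=\begin{cases}2(a-\frac12B)^2&\text{if }B\ge a,\\[2pt]2(a-\frac32B)^2&\text{if }B<a.\end{cases}$$

The right side is nonnegative. Integrating and using (2.2) proves the lemma. □

## 3. Problem statement

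For a target $0\le v\le F(\mathbf p)$, let

$$K(v)=\{\mathbf y:\ \mathbf 0\le\mathbf y\le\mathbf p,\ F(\mathbf y)\ge v\},\qquad \mathrm{OPT}(v)=\min_{\mathbf y\in K(v)}d(\mathbf y).$$

The sets $K(v)$ are nonempty, compact and convex, and they shrink as $v$ grows. We seek a nondecreasing selection $\mathbf y(v)\in K(v)$ with $d(\mathbf y(v))\le\rho\,\mathrm{OPT}(v)$ for all $v$.

**Definition 3.1.** A *nested system* is a sequence $K_1\supseteq\dots\supseteq K_k$ of nonempty closed convex subsets of $\mathbb R^D_+$ that are upward closed, that is, $K_j+\mathbb R_+^D=K_j$. A *chain* is a sequence $\mathbf y^1\le\dots\le\mathbf y^k$ with $\mathbf y^j\in K_j$. For a given $q$, we write $\mathbf a^j$ for a point of least $q$-norm in $K_j$, and put $z_j=\|\mathbf a^j\|_q$.

**Lemma 3.2.** *Let $1\le q<\infty$ and $\rho\ge1$. Suppose that every nested system has a chain with $\|\mathbf y^j\|_q\le\rho z_j$ for all $j$. Then every instance has a plan of ratio at most $\rho$ under the weighted $l_q$ distance.*

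*Proof.* For targets $v_1<\dots<v_k$, the sets $K(v_j)+\mathbb R^A_+$ form a nested system. Scaling coordinate $\alpha$ by $w_\alpha^{1/q}$ turns $d$ into $\|\cdot\|_q$. The hypothesis therefore gives a chain with $d(\mathbf y^j)\le\rho\,\mathrm{OPT}(v_j)$. The vectors $\min\{\mathbf y^j,\mathbf p\}$ lie in $K(v_j)$, are nondecreasing in $j$, and satisfy the same bounds.

Now take the product, over all targets $v$, of the nonempty compact sets $\{\mathbf y\in K(v):d(\mathbf y)\le\rho\,\mathrm{OPT}(v)\}$. It is compact by Tychonoff's theorem. Each condition $\mathbf y(v)\le\mathbf y(v')$ with $v<v'$ defines a closed subset. We have shown that any finitely many of these subsets have a common point, so all of them do. □

## 4. Upper bounds

### 4.1. The Euclidean distance

We first give weights to the targets and construct a chain that is good on average. A separation argument then gives one chain that is good for every target.

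**Theorem 4.1.** *For $q=2$, every nested system has a chain with $\|\mathbf y^j\|_2\le\sqrt2\,z_j$ for all $j$.*

*Proof.* Let $\mathcal C$ be the set of chains in which no entry exceeds the largest entry of $\mathbf a^1,\dots,\mathbf a^k$. This set is compact and convex.

Fix $\mu_1,\dots,\mu_k>0$, and put $x_j=\mu_j+\dots+\mu_k$ and $x_{k+1}=0$. Define $\mathbf a(x)=\mathbf a^j$ on $(x_{j+1},x_j]$ and $\mathbf a(x)=\mathbf 0$ for $x>x_1$. Form $\mathbf B$ and $\mathbf Y$ componentwise as in Lemma 2.1, and set $\mathbf y^j=\mathbf Y(x_j)$.

The vector $\mathbf B(x_j)$ is a convex combination of $\mathbf a^j,\dots,\mathbf a^k$, all of which lie in $K_j$. Since $\mathbf y^j\ge\mathbf B(x_j)$, we have $\mathbf y^j\in K_j$. The function $\mathbf Y$ is nonincreasing, and its entries are suprema of averages of entries of $\mathbf a$. Hence $(\mathbf y^j)\in\mathcal C$. As $\mathbf Y\ge\mathbf y^j$ on $(x_{j+1},x_j]$, Lemma 2.1 gives

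$$\sum_j\mu_j\|\mathbf y^j\|_2^2\le\int_0^\infty\|\mathbf Y\|_2^2\le2\int_0^\infty\|\mathbf a\|_2^2=2\sum_j\mu_jz_j^2. \tag{4.1}$$

Let $E$ be the set of $\boldsymbol\tau\in\mathbb R^k$ for which some chain in $\mathcal C$ has $\|\mathbf y^j\|_2^2\le\tau_j$ for all $j$. It is nonempty, closed, convex and upward closed. Suppose that $(2z_1^2,\dots,2z_k^2)\notin E$. Strict separation then gives $\boldsymbol\mu\ge\mathbf 0$ with

$$\min_{\mathcal C}\ \sum_j\mu_j\big(\|\mathbf y^j\|_2^2-2z_j^2\big)>0.$$

Since $\mathcal C$ is compact, this inequality survives a small perturbation that makes every $\mu_j$ positive. That contradicts (4.1). □

### 4.2. The other distances

The next proof takes the expectation of the randomized bidding strategy. The same idea is used for fractional medians in [2].

**Proposition 4.2.** *For $q=1$, every nested system has a chain with $\|\mathbf y^j\|_1\le e\,z_j$ for all $j$.*

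*Proof.* For $\beta>0$, let $\mathbf a(\beta)=\mathbf a^i$, where $i$ is the largest index with $z_i\le\beta$. Put $\mathbf a(\beta)=\mathbf 0$ if there is no such index. Then $\|\mathbf a(\beta)\|_1\le\beta$, so the vectors

$$\mathbf y^j=\int_0^{ez_j}\mathbf a(\beta)\,\frac{d\beta}\beta$$

are nondecreasing in $j$ and have norm at most $ez_j$. If $z_j=0$, then $\mathbf y^j=\mathbf 0\in K_j$. Otherwise the part of the integral over $[z_j,ez_j]$ is a convex combination of points of $K_j$, so again $\mathbf y^j\in K_j$. □

**Corollary 4.3.** *Under $l_q$, $1\le q<\infty$, every instance has a plan of ratio at most $e^{1/q}$. If $q\ge2$, it has a plan of ratio at most $2^{1/q}$.*

*Proof.* Let $b\in\{1,2\}$ with $b\le q$. Given a nested system, put $K_j'=\{\mathbf x\ge\mathbf 0:\mathbf x^{b/q}\in K_j\}$. These sets are convex, because $x\mapsto x^{b/q}$ is concave and $K_j$ is convex and upward closed. They form a nested system, and $\|\mathbf x\|_b^b=\|\mathbf x^{b/q}\|_q^q$. Apply Proposition 4.2 or Theorem 4.1 to this system, map the chain back, and use Lemma 3.2. □

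**Proposition 4.4.** *Every instance has a plan of ratio $1$ under $l_\infty$, a plan of ratio $1$ under $H_\infty$, and a plan of ratio at most $4$ under $H_1$.*

*Proof.* For $l_\infty$, take (1.1) with $z=\mathrm{OPT}(v)$. For $H_\infty$, take $y_\alpha=p_\alpha$ if $w_\alpha\le\mathrm{OPT}(v)$ and $y_\alpha=0$ otherwise. In both cases the vector is nondecreasing in $v$, dominates every optimal solution, and has size at most $\mathrm{OPT}(v)$.

For $H_1$ we use doubling. For each $i\in\mathbb Z$, choose a modification that maximizes $F$ among those of size at most $2^i$. Let $\mathbf y(v)$ be the maximum of these vectors over $i\le\lceil\log_2\mathrm{OPT}(v)\rceil$, with $\mathbf y(v)=\mathbf 0$ if $\mathrm{OPT}(v)=0$. This is a plan, and summing the geometric series bounds the size of $\mathbf y(v)$ by $4\,\mathrm{OPT}(v)$. □

## 5. Worst-case instances

### 5.1. Simulating covering constraints by a network

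Let $g=(g_{ir})$ be a nonnegative $k\times D$ matrix with no zero row. It defines the nested system

$$K_j=\Big\{\mathbf y\in\mathbb R^D_+:\ \sum_rg_{ir}y_r\ge1\ \text{ for }i=1,\dots,j\Big\}.$$

Here $z_j>0$ for all $j$. Let $\kappa_q(g)$ be the infimum of $\max_j\|\mathbf y^j\|_q/z_j$ over all chains.

**Theorem 5.1.** *Let $1\le q<\infty$ and $\rho<\kappa_q(g)$. There is an acyclic instance with integer $\mathbf u,\mathbf p$ and unit weights that has no plan of ratio at most $\rho$ under $l_q$. This remains true when the arcs are made undirected.*

The network is a saturated $k$-dimensional grid, with one axis for each row of $g$. Each column of $g$ gives a class of bypasses that relieve the grid. The side lengths are very unequal, which forces the axes to be relieved in order.

*Proof.* Choose a rational matrix $g'$ with $g\le g'\le(1+\varepsilon)g$. Its optimal values are at most those of $g$, and multiplying a chain for $g'$ by $1+\varepsilon$ gives a chain for $g$. Hence $\kappa_q(g')\ge\kappa_q(g)/(1+\varepsilon)$. Scaling the matrix and deleting zero columns do not change $\kappa_q$. We may therefore assume that $g$ is integral, with nonzero columns $\gamma_1,\dots,\gamma_D\in\mathbb Z_+^k$.

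Let $\Gamma$ be the largest entry of $g$. Let $P$ be an integer at least as large as every entry of $\mathbf a^1,\dots,\mathbf a^k$, and put $U=P\Gamma D$.

*The network.* For an integer $M\ge3$, define boxes $Q\subset T\subset R$ in $\mathbb Z^k$ by

$$Q=\prod_{i=1}^k\{1,\dots,M^i\},\quad T=\prod_{i=1}^k\{1-\Gamma,\dots,M^i\},\quad R=\prod_{i=1}^k\{1-\Gamma,\dots,M^i+\Gamma\}.$$

An *$i$-line* of a box is a maximal subset whose points differ only in coordinate $i$, ordered by that coordinate. The box $Q$ has $n_i=|Q|/M^i$ such lines. The node set is $R\cup\{s,t\}$, and there are three types of arcs.

1. For every $i$ and every $i$-line of $R$, there is a path from $s$ through the points of the line, in order, to $t$. Its arcs have capacity $U$ and bound $p_\alpha=0$. Those joining two points of $R$ are *grid arcs of direction $i$*.
2. For every $i$ and every $i$-line of $Q$, there is an arc from $s$ to its first point and an arc from its last point to $t$. These have capacity $1$ and bound $0$.
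3. For every $x\in T$ and every $r$, there is a *bypass of class $r$* from $x$ to $x+\gamma_r$. It has capacity $0$ and bound $P$.

The coordinate sum increases along every arc within $R$, so the network is acyclic. Let $v_0$ be $U$ times the number of paths of type 1, and consider the targets

$$v_j=v_0+n_1+\dots+n_j,\qquad j=1,\dots,k.$$

*From covering solutions to flows.* We claim that $v_j$ is attainable and that

$$\mathrm{OPT}(v_j)\le|T|^{1/q}z_j. \tag{5.1}$$

Raise the capacity of every bypass of class $r$ to $a^j_r$. This modification has norm $|T|^{1/q}z_j$. Start with $U$ units of flow on each path of type 1. For each $r$, fix a monotone lattice path from $0$ to $\gamma_r$. It has $g_{ir}$ steps of direction $i$. For every $x\in T$, the translate of this path by $x$ lies in $R$. Move $a^j_r$ units of flow from that translate to the bypass of class $r$ at $x$. This preserves flow conservation and the flow value.

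Consider a grid arc of direction $i$ with tail $x'$, and a step of direction $i$ with tail $\sigma$ in one of the fixed paths. The only translation carrying the step to the arc is $x=x'-\sigma$. Since $\sigma\in\{0,\dots,\Gamma\}^k$, we have $x\in T$ whenever $x'\in Q$. So the arc loses at most $\sum_rg_{ir}a^j_r$ units, and exactly that many if $x'\in Q$.

This amount is at most $U$, so all flows stay nonnegative. It is at least $1$ if $i\le j$. We can therefore send one more unit along each $i$-line of $Q$ with $i\le j$, entering and leaving by its arcs of type 2. These paths are arc-disjoint, and the resulting flow has value $v_j$. This proves (5.1).

*From flows to covering solutions.* For a modification $\mathbf y$, let $\bar y_r$ be its average over the $|T|$ bypasses of class $r$. We claim that

$$F(\mathbf y)\ge v_j\quad\Longrightarrow\quad\sum_rg_{jr}\bar y_r\ge\theta,\qquad\text{where }\theta=\Big(1-\frac2M\Big)\frac{|Q|}{|T|}. \tag{5.2}$$

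For $h=1,\dots,M^j-1$, let $S_h=\{s\}\cup\{x\in R:x_j\le h\}$. Each path of type 1 has exactly one arc leaving $S_h$. For a $j$-line of $Q$, neither of its arcs of type 2 leaves $S_h$. An $i$-line of $Q$ with $i\ne j$ lies on one side of the cut, so exactly one of its arcs of type 2 leaves $S_h$. The unmodified capacity of the cut is thus $v_0+\sum_{i\ne j}n_i$.

If $F(\mathbf y)\ge v_j$, then by (2.1) the sum of $\mathbf y$ over the bypasses leaving $S_h$ is at least

$$n_j-\sum_{i>j}n_i\ge n_j\Big(1-\frac1{M-1}\Big).$$

A bypass of class $r$ leaves at most $g_{jr}$ of the sets $S_h$. Summing over $h$ gives

$$|T|\sum_rg_{jr}\bar y_r\ge(M^j-1)\,n_j\,\frac{M-2}{M-1}\ge|Q|\,\frac{M-2}M,$$

which is (5.2). In particular, $\mathrm{OPT}(v_j)>0$.

*The ratio.* Take any plan. By (5.2), applied with each index $i\le j$, the vector $\bar{\mathbf y}(v_j)/\theta$ lies in $K_j$. These vectors form a chain, so some $j$ has $\|\bar{\mathbf y}(v_j)\|_q\ge\theta\kappa_q(g)z_j$. Jensen's inequality and (5.1) now give

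$$\|\mathbf y(v_j)\|_q\ge|T|^{1/q}\|\bar{\mathbf y}(v_j)\|_q\ge\theta\,\kappa_q(g)\,\mathrm{OPT}(v_j).$$

As $M\to\infty$ we have $\theta\to1$, so $\theta\kappa_q(g)>\rho$ for large $M$.

Finally, no arc enters any $S_h$. Making the arcs undirected therefore leaves the capacities of these cuts unchanged, and the flows constructed above remain feasible. So (5.1) and (5.2) still hold. □

The proof uses only the targets $v_1,\dots,v_k$. It follows that no totally ordered family of modifications, such as (1.1), contains a $\rho$-approximate solution for every target of this instance. Otherwise we could pick one for each $v_j$ and replace it by the least of those picked for $v_j,\dots,v_k$, obtaining a nondecreasing selection.

### 5.2. The Euclidean distance

For $k\ge2$, put $\Lambda_k=1+\frac12+\dots+\frac1k$ and

$$\mu_j=\frac1{j(j+1)}\ \ (j<k),\qquad\mu_k=\frac1k,\qquad\text{so that}\quad\sum_{j=r}^k\mu_j=\frac1r\ \ (1\le r\le k). \tag{5.3}$$

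**Theorem 5.2.** $\rho(l_2)\ge\sqrt2$.

*Proof.* Let $D=(k+1)(k+2)$, and let $g$ be the matrix of the constraints

$$y_j+\sum_{r=j+1}^D\frac{y_r}r\ge1,\qquad j=1,\dots,k. \tag{5.4}$$

Put $\sigma_j=\sum_{r=j+1}^Dr^{-2}$. Comparison with telescoping sums gives

$$\frac1{j+2}\le\frac1{j+1}-\frac1{D+1}\le\sigma_j\le\frac1j.$$

The vector with entries $3r/(4j)$ for $r\le j$ and $1/(4\sigma_jr)$ for $r>j$ satisfies the first $j$ constraints with equality. Hence

$$z_j^2\le\frac{3(j+1)(2j+1)}{32j}+\frac1{16\sigma_j}\le\frac{3(j+2)}{16}+\frac{j+2}{16}=\frac{j+2}4. \tag{5.5}$$

Let $(\mathbf y^j)$ be a chain with $\|\mathbf y^j\|_2\le\rho z_j$ for all $j$. By monotonicity and (5.3), we have $y^r_r/r\le\sum_{j=r}^k\mu_jy^j_r$ for $r\le k$. Apply constraint $j$ to $\mathbf y^j$, divide it by $j$, and sum over $j$. Together with the Cauchy–Schwarz inequality, this gives

$$\Lambda_k\le\sum_{j=1}^k\Big(\mu_j\sum_{r\le j}y^j_r+\frac1j\sum_{r>j}\frac{y^j_r}r\Big)\le\rho\sum_{j=1}^kz_j\sqrt{j\mu_j^2+\sigma_j/j^2}.$$

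The expression under the root is at most $2/j^3$ for $j<k$, and at most $2/k$ for $j=k$. Using (5.5) and $\sqrt{(j+2)/j}\le1+1/j$, we obtain

$$\Lambda_k\le\frac\rho{\sqrt2}\Big(\sum_{j<k}\Big(\frac1j+\frac1{j^2}\Big)+1+\frac1k\Big)\le\frac\rho{\sqrt2}(\Lambda_k+3).$$

Thus $\kappa_2(g)\ge\sqrt2\,\Lambda_k/(\Lambda_k+3)$. Apply Theorem 5.1 and let $k\to\infty$. □

In view of the proof of Theorem 4.1, this also shows that the constant $2$ in Lemma 2.1 is best possible.

### 5.3. The other distances

The covering system and multipliers in the next proof are a version of the linear programming argument for randomized bidding in [2]. Theorem 5.1 turns that argument into a statement about flows.

**Theorem 5.3.** $\rho(l_1)\ge e$.

*Proof.* Let $g$ be the matrix of the constraints $\sum_{r=j}^ky_r/(r+1)\ge1$, $j=1,\dots,k$. Putting $j+1$ in coordinate $j$ shows that $z_j\le j+1$.

Take a chain with $\|\mathbf y^j\|_1\le\rho z_j$ for all $j$, and write $\boldsymbol\Delta^h=\mathbf y^h-\mathbf y^{h-1}\ge\mathbf 0$, where $\mathbf y^0=\mathbf 0$. Apply constraint $j$ to $\mathbf y^j$, multiply it by $\ln\frac{j+1}j$, and sum over $j$. Using $\ln x\le x/e$ and (5.3), we get

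$$\ln(k+1)\le\sum_{h\le r}\frac{\Delta^h_r}{r+1}\ln\frac{r+1}h\le\frac1e\sum_h\frac{\|\boldsymbol\Delta^h\|_1}h=\frac1e\sum_j\mu_j\|\mathbf y^j\|_1\le\frac\rho e(\Lambda_k+1).$$

Thus $\kappa_1(g)\ge e\ln(k+1)/(\Lambda_k+1)$. Apply Theorem 5.1 and let $k\to\infty$. □

**Proposition 5.4.** *We have $\rho(l_q)>1$ for $1<q<\infty$, and $\rho(l_q)^q\ge1.07$ for all sufficiently large finite $q$.*

*Proof.* Let $\delta=1/q$, and take the two constraints $(y_1+y_2)/2\ge1$ and $y_2/(1+\delta)\ge1$, in this order. Then $z_1^q\le2$ and $z_2^q\le(1-\delta)^q+(1+\delta)^q$.

Consider a chain. If $y^1_1\le1-\delta/2$, then $\|\mathbf y^1\|_q^q\ge(1-\delta/2)^q+(1+\delta/2)^q$, because $x^q+(2-x)^q$ decreases on $[0,1]$. Otherwise $\mathbf y^2\ge(1-\delta/2,\,1+\delta)$. Therefore

$$\kappa_q(g)^q\ge\min\left\{\frac{(1-\delta/2)^q+(1+\delta/2)^q}2,\ \frac{(1-\delta/2)^q+(1+\delta)^q}{(1-\delta)^q+(1+\delta)^q}\right\}>1.$$

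As $q\to\infty$, the two fractions tend to $\cosh\frac12$ and $(e^{-1/2}+e)/(e^{-1}+e)$. Both limits exceed $1.07$. Now apply Theorem 5.1. □

**Proposition 5.5.** $\rho(H_1)\ge4$.

*Proof.* We use the deterministic lower bound for online bidding [2, Theorem 4(b) of the arXiv version]. It states that for each $\rho<4$ there is a $k$ with the following property. For any integers $0=b_0<b_1<\dots<b_N=k$, there are integers $i$ and $j$ with $b_{i-1}<j\le b_i$ and $b_1+\dots+b_i>\rho j$.

Take $k$ parallel arcs from $s$ to $t$, where arc $r$ has $u_r=0$, $p_r=2^r$ and $w_r=r$. The target $2^j$ requires an arc of index at least $j$, so $\mathrm{OPT}(2^j)=j$. Given a plan, let $b_0=0$. While $b_{i-1}<k$, let $b_i$ be the largest index of an arc modified at target $2^{b_{i-1}+1}$. Then $b_i>b_{i-1}$.

If $b_{i-1}<j\le b_i$, all of the arcs $b_1,\dots,b_i$ are modified at target $2^j$. The quoted result now shows that the plan does not have ratio at most $\rho$. □

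Corollary 4.3 and Proposition 4.4 give the upper bounds of Theorem 1.1. Theorems 5.1–5.3 and Propositions 5.4 and 5.5 give its nontrivial lower bounds. This completes the proof of Theorem 1.1.

## 6. Conclusion

The increasing family of optimal solutions that underlies the algorithm of [9] is special to the Chebyshev distance among the $l_q$ distances. For every finite $q$ there are instances on which no such family exists. The exact worst-case loss is $\sqrt2$ for the Euclidean distance and $e$ for the Manhattan distance.

We have not determined $\rho(l_q)$ exactly for finite $q$ other than $1$ and $2$. Our worst-case networks are large and come from high-dimensional grids, so planar networks may have smaller constants. The best ratios for the Manhattan and Euclidean distances with integer modifications also remain open.

## References

[1] W.W. Bein, P. Brucker and A. Tamir, Minimum cost flow algorithms for series-parallel networks. *Discret. Appl. Math.* **10** (1985) 117–124.

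[2] M. Chrobak, C. Kenyon, J. Noga and N.E. Young, Incremental medians via online bidding. *Algorithmica* **50** (2008) 455–478. Preliminary version: Oblivious medians via online bidding, arXiv:cs/0504103.

[3] R. Cominetti, V. Dose and M. Scarsini, Monotonicity of equilibria in nonatomic congestion games. *Eur. J. Oper. Res.* **316** (2024) 754–766.

[4] Y. Disser, M. Klimm, A. Lutz and D. Weckbecker, Fractionally subadditive maximization under an incremental knapsack constraint with applications to incremental flows. *SIAM J. Discret. Math.* **38** (2024) 764–789.

[5] L.R. Ford and D.R. Fulkerson, Maximal flow through a network. *Can. J. Math.* **8** (1956) 399–404.

[6] R.L. Frank, A. Laptev and T. Weidl, An improved one-dimensional Hardy inequality. arXiv:2204.00877 (2022).

[7] T. Kalinowski, D. Matsypura and M.W.P. Savelsbergh, Incremental network design with maximum flows. *Eur. J. Oper. Res.* **242** (2015) 51–62.

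[8] G. Lin, C. Nagarajan, R. Rajaraman and D.P. Williamson, A general approach for incremental approximation and hierarchical clustering. *SIAM J. Comput.* **39** (2010) 3633–3669.

[9] J. Tayyebi, A. Mohammadi and S.M.R. Kazemi, Reverse maximum flow problem under the weighted Chebyshev distance. *RAIRO-Oper. Res.* **52** (2018) 1107–1121.
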